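# Second-order rates for quantum dichotomies with commuting targets from a shift of quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipka-Bartosik, Chubb, Renes, Tomamichel and Korzekwa determined the second-order rate at which copies of a pair of states $(\rho_1,\sigma_1)$ can be turned into copies of a commuting pair $(\rho_2,\sigma_2)$, with a fixed trace-distance error on the first state and none on the second. We give a short proof of this theorem, including its upper bound for non-commuting targets, in the original setting of finite dimension and invertible $\sigma_i\ne\rho_i$. The proof rests on three elementary lemmas and the central limit theorem, and its channel is explicit. It uses neither Blackwell's theorem nor the asymptotics of quantum hypothesis testing. The same lemmas give the moderate deviation rates. For invertible states, an appendix derives the large deviation and zero-error results from published theorems on hypothesis testing. The exception is one lower bound, which we show to be false as stated and prove in a weaker form.

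## I. Introduction

### A. Statistical inference

A dichotomy is a pair of states, one for each value of an unknown bit. It is at least as informative as another dichotomy if some channel maps it to that one. For commuting states, Blackwell's theorem [2] and its approximate form [3] decide this by comparing all hypothesis tests. For many copies, the conversion rate is a ratio of relative entropies [4]. Corrections to this ratio were first found in the commuting case [5, 6].

### B. Quantum thermodynamics

When the second state of each pair is thermal, these corrections measure the free energy lost because the number of systems is finite. Coherence between energy levels makes the pair non-commuting. Ref. [1] found the corrections for such inputs and commuting targets. Its central result is the rate at constant error [1, Theorem 3], which we call the main theorem.

### C. Summary of results

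We show that, for a commuting target, the optimal error is essentially the largest gap between the distribution functions of two classical random variables. To attain it, one measures, sorts the outcomes by likelihood ratio, and shifts them by that gap. For tensor powers both variables are sums of independent terms, so the main theorem follows from the central limit theorem.

Section II fixes notation, Section III states the results, and Section IV compares the argument with earlier ones. The main theorem is proved in Sections V A and V B, and Appendix A identifies its constant. Section V C treats moderate deviations. Appendix B treats exponential errors and is not needed for the rest.

## II. Framework

All systems are finite-dimensional, logarithms are natural, and $T$ is the trace distance. As in Ref. [1], the second state of a dichotomy is invertible. The first may have any rank.

### A. Quantum dichotomies

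The optimal error for turning $(\rho,\sigma)$ into $(\rho',\sigma')$ is
$$\varepsilon:=\min\{T(\mathcal E(\rho),\rho'):\ \mathcal E\text{ a channel},\ \mathcal E(\sigma)=\sigma'\}.$$
Fix dichotomies $(\rho_i,\sigma_i)$ with $\rho_i\neq\sigma_i$. Let $\varepsilon_{n,m}$ be the optimal error for turning $n$ copies of the first into $m$ copies of the second. It is non-decreasing in $m$, since copies can be discarded. The optimal rate is
$$R_n^*(\epsilon):=\tfrac1n\sup\{m:\varepsilon_{n,m}\le\epsilon\}.$$

### B. Information-theoretic and statistical notions

The relative entropy and its variance are
$$D=\operatorname{Tr}\rho(\log\rho-\log\sigma),\qquad V=\operatorname{Tr}\rho(\log\rho-\log\sigma)^2-D^2 .$$
Write $D_i,V_i$ for their values on $(\rho_i,\sigma_i)$, and set $C:=D_1/D_2$ and $1/\xi:=CV_2/V_1$.

Let $\rho=\sum_i r_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_j q_j|e_j\rangle\langle e_j|$ be spectral decompositions. The *Nussbaum–Szkoła variable* [8] of the pair is
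$$Z=\log(r_i/q_j)\quad\text{with probability}\quad r_i|\langle u_i|e_j\rangle|^2 .$$
Its law does not depend on the choice of eigenbases, and expanding the traces shows that it has mean $D$ and variance $V$. For a tensor power it is a sum of independent copies. For a commuting pair it is the ordinary log-likelihood ratio.

For real random variables $U$ and $W$, define the *gap*
$$K(U,W):=\sup_{x\in\mathbb R}\,[\Pr(U\le x)-\Pr(W\le x)]\in[0,1].$$

Let $N$ be a standard normal variable, with distribution function $\Phi$. Let $\Phi_{\mu,\nu}$ be the normal distribution function with mean $\mu$ and variance $\nu$. The *sesquinormal distribution* of Ref. [1] is given by $S_0:=\Phi$ and
$$S_\nu(\mu):=\inf_{A\ge\Phi}\frac12\int|A'-\Phi_{\mu,\nu}'|\qquad(\nu>0),$$
where $A$ ranges over distribution functions with a density.

## III. Results

### A. Sesquinormal distribution

**Lemma 1 (Sesquinormal distribution).** For $\nu\ge0$ we have $S_\nu(\mu)=K(N,\mu+\sqrt\nu N)$. This function of $\mu$ is continuous and non-decreasing, has limits $0$ and $1$, and is strictly increasing wherever it is positive.

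*Proof.* See Appendix A.

### B. Non-commuting quantum dichotomies

The rates come from one single-shot estimate.

**Theorem 2 (Single-shot error).** Let $Z,Z'$ be the Nussbaum–Szkoła variables of $(\rho,\sigma)$ and $(\rho',\sigma')$. Let $v,v'$ count the distinct eigenvalues of $\sigma,\sigma'$. For every $\delta>0$,
$$\varepsilon\ \ge\ K(Z,Z'-3\delta)-(v'+2)e^{-\delta}.\tag{1}$$
If $[\rho',\sigma']=0$, then also
$$\varepsilon\ \le\ K(Z,Z'+\delta)+ve^{-\delta}.\tag{2}$$

*Proof.* See Section V A.

The next two statements are Theorems 3 and 4 of Ref. [1]. The first also implies the first-order rate $C$.

**Theorem 3 (Small deviation rate).** Fix $\epsilon\in(0,1)$. If $[\rho_2,\sigma_2]=0$, then
$$R_n^*(\epsilon)=\frac{D_1+\sqrt{V_1/n}\;S_{1/\xi}^{-1}(\epsilon)}{D_2}+o(1/\sqrt n).$$
For an arbitrary target the same holds with $\le$. When $V_1=0$, the product $\sqrt{V_1}\,S^{-1}_{1/\xi}(\epsilon)$ is read as $\sqrt{CV_2}\,\Phi^{-1}(\epsilon)$.

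*Proof.* See Section V B.

**Theorem 4 (Moderate deviation rate).** Let $\epsilon_n=e^{-\lambda n^a}$ with $\lambda>0$ and $0<a<1$. If $[\rho_2,\sigma_2]=0$, then up to $o(\sqrt{n^{a-1}})$,
$$R_n^*(\epsilon_n)=\frac{D_1-|\sqrt{V_1}-\sqrt{CV_2}|\sqrt{2\lambda n^{a-1}}}{D_2},$$
$$R_n^*(1-\epsilon_n)=\frac{D_1+(\sqrt{V_1}+\sqrt{CV_2})\sqrt{2\lambda n^{a-1}}}{D_2}.$$
For an arbitrary target both hold with $\le$.

*Proof.* See Section V C.

### C. Coherent quantum thermodynamics

**Corollary 5.** If $\sigma_1,\sigma_2$ are Gibbs states at the same temperature and $[\rho_2,\sigma_2]=0$, then thermal operations attain the rates in Theorems 3 and 4.

*Proof.* See Section V D.

## IV. Discussion

### A. Phenomenological model

Ref. [1] motivates its formula by a model that it presents as non-rigorous. In that model a state carries a random amount of resource, and any process that never increases this amount is allowed. Lemma 8 below turns the picture into a channel. If the likelihood ratio never increases, then no output receives too much weight under $\sigma$, and the missing weight can be added afterwards.

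### B. Earlier proofs

The proof of the main theorem in Ref. [1] combines five ingredients:

- the approximate Blackwell theorem [3];
- the second-order expansion of quantum hypothesis testing [9, 10];
- a comparison of pinched and unpinched testing errors, taken from Ref. [10];
- a uniform version of the resulting expansions;
- a variational formula for $S_\nu^{-1}$, obtained from a closed form for $S_\nu$.

The proof below works with the error and inverts only at the end. It imports none of these five results. Oufkir and Berta [11] recently gave a concise treatment of the classical comparison, based on a minimax proof of Blackwell's theorem. They also write the limiting error as a Gaussian gap, a form implicit in Ref. [1].

Each of our three lemmas has antecedents. Lemma 6 is the argument of Nussbaum and Szkoła [8] with unequal weights, as in Refs. [12, 13]. The measurement in Lemma 7 is the pinching of Hiai and Petz [14], and a comparison of this kind is due to Tomamichel and Hayashi [10]. In Lemma 8, aligning sorted intervals is familiar from source simulation [15] and from extremal couplings [16], and completing a substochastic map is standard [3]. Our contribution is to see that these steps suffice, and to give short direct proofs of them.

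## V. Derivations

### A. Single-shot bounds

We first show that no test does much better than $Z$ suggests.

**Lemma 6 (Tests).** If $0\le Q\le1$ and $\operatorname{Tr}\sigma Q\le e^{-x-2\delta}$, then
$$\operatorname{Tr}\rho(1-Q)\ge\Pr(Z\le x)-2e^{-\delta}.$$

*Proof.* Put $t=e^{x+\delta}$. We use $Q\ge Q^2$ and $1-Q\ge(1-Q)^2$, followed by the Cauchy–Schwarz inequality $a|z|^2+b|w|^2\ge\frac{ab}{a+b}|z+w|^2$:
$$\begin{aligned}
\operatorname{Tr}\rho(1-Q)+t\operatorname{Tr}\sigma Q
&\ge\sum_{i,j}\Big(r_i|\langle u_i|(1-Q)|e_j\rangle|^2+tq_j|\langle u_i|Q|e_j\rangle|^2\Big)\\
&\ge\sum_{i,j}\frac{r_i|\langle u_i|e_j\rangle|^2}{1+r_i/(tq_j)}\ \ge\ \frac{\Pr(Z\le x)}{1+e^{-\delta}} .
\end{aligned}$$
The last expression is at least $\Pr(Z\le x)-e^{-\delta}$, and $t\operatorname{Tr}\sigma Q\le e^{-\delta}$. ∎

Next, a single measurement does almost as well as $Z$ at every threshold. Choose the eigenbasis $\{e_j\}$ of $\sigma$ so that it diagonalises the compression of $\rho$ to each eigenspace of $\sigma$. Measuring in this basis gives the distributions $p_j=\langle e_j|\rho|e_j\rangle$ and $q_j$. Let $L$ take the value $L_j=\log(p_j/q_j)$ with probability $p_j$.

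**Lemma 7 (Measurement).** For every $x$,
$$\Pr(L\le x)\le\Pr(Z\le x+\delta)+ve^{-\delta}.$$

*Proof.* For each eigenvalue $s$ of $\sigma$, let $\Pi_s$ project onto the span of those $e_j$ with $q_j=s$ and $p_j\le e^xs$. Then
$$\Pr(L\le x)=\sum_{s,i}r_i\langle u_i|\Pi_s|u_i\rangle .$$
The terms with $r_i\le e^{x+\delta}s$ add up to at most $\Pr(Z\le x+\delta)$. Since $r_i|u_i\rangle\langle u_i|\le\rho$ and $\Pi_s\rho\Pi_s$ is diagonal, every other term satisfies
$$r_i\langle u_i|\Pi_s|u_i\rangle\le\|\Pi_s\rho\Pi_s\|_\infty\le e^xs<e^{-\delta}r_i .$$
These terms therefore add up to at most $ve^{-\delta}$. ∎

The last lemma processes the outcome of the measurement.

**Lemma 8 (Shift).** Let $(p,q)$ and $(p',q')$ be classical dichotomies with log-likelihood ratios $L$ and $L'$. There is a stochastic map that sends $q$ to $q'$ and sends $p$ to within trace distance $\kappa:=K(L,L')$ of $p'$.

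*Proof.* Cut $(0,1]$ into intervals $I_j$ of length $p_j$, in order of increasing $L_j$. Cut it likewise into intervals $I'_k$ of length $p'_k$. Let $w_{jk}$ be the length of $(I_j-\kappa)\cap I'_k$. Then
$$\sum_kw_{jk}\le p_j,\qquad\sum_jw_{jk}\le p'_k,\qquad\sum_{j,k}w_{jk}=1-\kappa .$$
The interval $I_j-\kappa$ ends no later than $\Pr(L\le L_j)-\kappa\le\Pr(L'\le L_j)$. If $L'_k>L_j$, then $I'_k$ starts no earlier than $\Pr(L'\le L_j)$. Hence $w_{jk}>0$ implies $q_j/p_j\le q'_k/p'_k$.

On input $j$, output $k$ with probability $M_{kj}=w_{jk}/p_j$, taken to be zero if $p_j=0$. Then $Mp\le p'$, and $Mp$ has mass $1-\kappa$. Also $Mq\le q'$: the $k$th entry vanishes if $p'_k=0$, and otherwise
$$(Mq)_k=\sum_{j:\,w_{jk}>0}w_{jk}\frac{q_j}{p_j}\le\frac{q'_k}{p'_k}\sum_jw_{jk}\le q'_k .$$

With the probability that remains, output a sample from the normalisation of $q'-Mq$. On input $q$ this happens with probability equal to the mass of $q'-Mq$, so the output is exactly $q'$. (If that mass is zero, $M$ is already stochastic.) The output on input $p$ and the target $p'$ both dominate $Mp$, so their distance is at most $\kappa$. ∎

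*Proof of Theorem 2.* For optimality, let $\mathcal E$ be an optimal channel and fix $x$. Apply the measurement of Lemma 7 to the target, and let $P$ project onto the outcomes with $L'_k>x+2\delta$. Then $Q=\mathcal E^\dagger(P)$ satisfies $\operatorname{Tr}\sigma Q=\operatorname{Tr}\sigma'P\le e^{-x-2\delta}$. Lemmas 6 and 7 give
$$\begin{aligned}\varepsilon&\ge\operatorname{Tr}\rho(1-Q)-\operatorname{Tr}\rho'(1-P)\\&\ge\Pr(Z\le x)-\Pr(Z'\le x+3\delta)-(v'+2)e^{-\delta}.\end{aligned}$$
Taking the supremum over $x$ proves (1).

For achievability, the target is a classical dichotomy with log-likelihood ratio $Z'$. Measure the input as in Lemma 7 and apply the map of Lemma 8. The error is at most $K(L,Z')\le K(Z,Z'+\delta)+ve^{-\delta}$. ∎

### B. Small deviation

*Proof of Theorem 3.* Fix $c\in\mathbb R$. Apply Theorem 2 to $n$ input copies and $m=\lfloor(nD_1+c\sqrt n)/D_2\rfloor$ target copies, with $\delta=n^{1/4}$. The counts $v,v'$ are polynomial in $n$, so the additive terms in (1) and (2) tend to zero. Since $m/n\to C$, the central limit theorem gives
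$$\frac{Z-nD_1}{\sqrt n}\Rightarrow\sqrt{V_1}\,N,\qquad\frac{Z'-nD_1}{\sqrt n}\Rightarrow c+\sqrt{CV_2}\,N .$$
Shifting $Z'$ by $-3\delta$ or $\delta$ does not change its limit. Put
$$G(c):=K\big(\sqrt{V_1}N,\ c+\sqrt{CV_2}N\big).$$

If distribution functions $F_n$ converge weakly to $F$, then for each $\eta>0$ and all large $n$ we have $F(x-\eta)-\eta\le F_n(x)\le F(x+\eta)+\eta$ for every $x$. Consequently, for every $\eta>0$,
$$\liminf_n\varepsilon_{n,m}\ge G(c-2\eta)-2\eta,\qquad\limsup_n\varepsilon_{n,m}\le G(c+2\eta)+2\eta .$$
The first bound holds for every target, and the second for commuting targets.

Let $c_\epsilon=\sqrt{V_1}\,S_{1/\xi}^{-1}(\epsilon)$. If $V_1>0$, Lemma 1 gives $G(c)=S_{1/\xi}(c/\sqrt{V_1})$. If $V_1=0$, then $G(c)=\Pr(c+\sqrt{CV_2}N>0)$. In both cases $G$ is non-decreasing, less than $\epsilon$ for $c<c_\epsilon$, and greater than $\epsilon$ for $c>c_\epsilon$.

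Thus, for $c>c_\epsilon$ and large $n$, no channel produces $m$ or more copies with error $\epsilon$. For $c<c_\epsilon$, large $n$ and a commuting target, $m$ copies can be produced. Letting $c\to c_\epsilon$ from each side proves the theorem. ∎

### C. Moderate deviation

For errors near $0$ or $1$ we use the log-odds scale of Ref. [1]. Given $a_n\to\infty$, put $y_n(\mu)=1/(1+e^{-\mu a_n})$.

**Lemma 9.** Let $f_n,g_n:(0,1)\to\mathbb R$ be non-decreasing. Suppose that $f_n\circ y_n\to f$ and $g_n\circ y_n\to g$ pointwise, with $f,g$ continuous. Call $\epsilon$ *feasible* if $g_n(y-\epsilon)\le f_n(y)$ for all $y\in(\epsilon,1)$. If $\epsilon_n=e^{-(\lambda+o(1))a_n}$ with $\lambda>0$, the following hold for large $n$.

1. If $g<f$ on $[-\lambda,\lambda]$, then $g_n\le f_n$ on $[\epsilon_n,1-\epsilon_n]$ and $\epsilon_n$ is feasible. If $g>f$ somewhere on $[-\lambda,\lambda]$, then $\epsilon_n$ is not feasible.
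2. If $g(-\lambda)<f(\lambda)$, then $1-\epsilon_n$ is feasible. If $g(-\lambda)>f(\lambda)$, it is not.

*Proof.* Monotone functions that converge to a continuous function do so locally uniformly.

In part 1, this gives $g_n\le f_n$ on $[\epsilon_n,1-\epsilon_n]$. Every interval $[y-\epsilon_n,y]$ meets that range, so feasibility follows by monotonicity. If $g(\mu)>f(\mu)$, continuity lets us take $|\mu|<\lambda$. The condition then fails at $y=y_n(\mu)$, because $y-\epsilon_n=y_n(\mu+o(1))$.

In part 2, the first case gives $g_n(\epsilon_n)\le f_n(1-\epsilon_n)$, which suffices by monotonicity. In the second case the condition fails at $y=1-\epsilon_n/2$. ∎

*Proof of Theorem 4.* Put $a_n=n^a$ and $b_n=n^{(1+a)/2}$. Apply Theorem 2 with $m=\lfloor(nD_1+cb_n)/D_2\rfloor$ and $\delta=\sqrt{a_nb_n}$. The additive terms are $o(\epsilon_n)$, which Lemma 9 absorbs, and $\delta=o(b_n)$.

Let $f_n,g_n$ be the quantile functions of
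$$U=(Z-nD_1)/b_n,\qquad W=(Z'+u\delta-nD_1)/b_n,$$
where $u=-3$ for (1) and $u=1$ for (2). Then $K(U,W)\le\epsilon$ exactly when $\epsilon$ is feasible. Indeed, both say that $\Pr(U\le x)\ge y$ implies $\Pr(W\le x)\ge y-\epsilon$.

For a sum $X$ of $n$ independent copies of a bounded centred variable of variance $V$, the classical moderate deviation theorem [17, Theorem 3.7.1] states that
$$a_n^{-1}\log\Pr(\pm X\ge\theta b_n)\to-\theta^2/(2V)\qquad(\theta>0).$$
The limit is $-\infty$ if $V=0$. Hence Lemma 9 applies with
$$f(\mu)=\operatorname{sgn}(\mu)\sqrt{2V_1|\mu|},\qquad g(\mu)=c+\operatorname{sgn}(\mu)\sqrt{2CV_2|\mu|}.$$
The threshold for $c$ is $-\sqrt{2\lambda}\,|\sqrt{V_1}-\sqrt{CV_2}|$ in part 1, and $\sqrt{2\lambda}\,(\sqrt{V_1}+\sqrt{CV_2})$ in part 2. These are the claimed rates. ∎

### D. Thermal operations

*Proof of Corollary 5.* Our channel first dephases in an energy eigenbasis. This is a uniform mixture of energy-conserving unitaries, and hence a thermal operation. It then applies a stochastic map that takes one Gibbs distribution to the other. On energy-diagonal states, thermal operations implement any such map to arbitrary accuracy [7]. Both achievability proofs leave slack in the error, which absorbs this approximation. ∎

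## VI. Conclusions and outlook

For commuting targets, the small and moderate deviation rates are classical limit theorems applied to Theorem 2. That theorem makes no independence assumption, so it may also be useful for correlated states when $\sigma$ and $\sigma'$ have few distinct eigenvalues. Our channel measures its input, and we make no claim about achievability for non-commuting targets. We have also not treated the work-assisted and entanglement variants in Ref. [1].

## Appendix A: Proof of Lemma 1

The case $\nu=0$ is immediate. For $\nu>0$ put $h=\Phi-\Phi_{\mu,\nu}$. Testing on half-lines shows that any $A\ge\Phi$ is at total variation distance at least $\sup h$ from $\Phi_{\mu,\nu}$.

For the reverse inequality take $A=\max\{\Phi,\Phi_{\mu,\nu}\}$, as in Ref. [1], so that $A-\Phi_{\mu,\nu}=h_+$. Distinct Gaussian densities agree at no more than two points, and $h(\pm\infty)=0$. Hence $h_+$ rises to its maximum and then falls, and $\frac12\int|h_+'|=\sup h$. This proves
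$$S_\nu(\mu)=K(N,\mu+\sqrt\nu N)=\sup_y\,[\Phi(\mu+\sqrt\nu y)-\Phi(y)].$$
The right side is Lipschitz and non-decreasing in $\mu$. When it is positive the supremum is attained, so the increase is strict. The two limits follow because, for every $y$,
$$\Phi(\mu+\sqrt\nu y)-\Phi(y)\le S_\nu(\mu)\le\max\{\Phi(\mu+\sqrt\nu y),\,1-\Phi(y)\}.\qquad∎$$

## Appendix B: Exponential errors

Here all four states are invertible, as Ref. [1] assumes when it develops its pinched divergences. We follow that paper's route through hypothesis testing, with two shortcuts. Pinching blocks of fixed size removes the need for differentiability of the pinched divergences. Convexity replaces the extreme deviation analysis. The classical zero-error theorem is due to Ref. [21].

### 1. Definitions and cited results

Let $\beta_y(\rho\|\sigma)$ be the minimum of $\operatorname{Tr}\sigma Q$ over $0\le Q\le1$ with $\operatorname{Tr}\rho Q\ge1-y$. The Petz and minimal Rényi divergences are
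$$\overline D_t=\frac{\log\operatorname{Tr}\rho^t\sigma^{1-t}}{t-1},\qquad\check D_t=\frac{\log\operatorname{Tr}(\sqrt\rho\,\sigma^{(1-t)/t}\sqrt\rho)^t}{t-1}\quad(t\ge\tfrac12),$$
with $\check D_t(\rho\|\sigma)=\frac t{1-t}\check D_{1-t}(\sigma\|\rho)$ for $t<\frac12$. For the pair $(\rho_i,\sigma_i)$, let $d_i(t)$ equal $\overline D_t$ on $[0,1]$ and $\check D_t$ elsewhere.

For a function $d$, put $h(t)=d(t)+t\mu/|1-t|$ and
$$E_\mu[d]:=\begin{cases}\inf_{t>1}h(t),&\mu>0,\\ \sup_{0\le t<1}h(t)-\sup_{t\le0}h(t),&\mu\le0.\end{cases}$$
This is $-\Gamma_\mu$ in the notation of Ref. [1]. We use three published facts.

- **(F1)** [2, 3] If $\varepsilon\le\epsilon$, then $\beta_y(\rho\|\sigma)\le\beta_{y-\epsilon}(\rho'\|\sigma')$ for all $y\in(\epsilon,1)$. The converse holds if both pairs commute.
- **(F2)** [18, 19] Take $a_n=n$, and let $\beta=\beta_{y_n(\mu)}$ for $\lfloor Rn\rfloor$ copies of an invertible pair $(\rho_i,\sigma_i)$. Then $\frac1n\log\frac{1-\beta}\beta\to E_\mu[Rd_i]$, and the limit is continuous in $\mu$. These are the Hoeffding and strong converse exponents, the latter for both orders of the states.
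- **(F3)** [19, 20] The quantity $|\check D_t|$ is additive and does not increase under channels. For $t>1$, it is the limit of $\frac1k\overline D_t(\mathcal P(\rho^{\otimes k})\|\sigma^{\otimes k})$, where $\mathcal P$ pinches onto the eigenspaces of $\sigma^{\otimes k}$.

Pinch $k$ input copies onto the eigenspaces of $\sigma_1^{\otimes k}$, or alternatively onto those of $\rho_1^{\otimes k}$. Let $d^{(k)}(t)$ be $1/k$ times the Rényi divergence of the resulting commuting pair. Pinching each half maps the pair for $2k$ to two copies of the pair for $k$. Hence $|d^{(k)}|$ increases along powers of two, and it is bounded by $|\check D_t|$. Call the two limits $\overleftarrow D$ and $\overrightarrow D$. Finally, set
$$r_\lambda[d]:=\sup\{R\ge0:\ E_\mu[Rd_2]\le E_\mu[d]\text{ for all }|\mu|\le\lambda\}.$$

### 2. Rates

**Theorem 10.** Let all four states be invertible, let $\lambda>0$, and let $d\in\{\overleftarrow D,\overrightarrow D\}$. The upper bounds below hold for all targets, and the lower bounds for commuting targets.

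(a) The limit points of $R_n^*(e^{-\lambda n})$ are at least $r_\lambda[d]$ and at most $r_\lambda[d_1]$.

(b) The limit points of $R_n^*(1-e^{-\lambda n})$ are bounded both above and below by
$$\inf_{t_1>1,\ 0<t_2<1}\frac{d_1(t_1)+\big(\frac{t_1}{t_1-1}+\frac{t_2}{1-t_2}\big)\lambda}{d_2(t_2)}.$$

(c) We have $\liminf_nR_n^*(0)\ge\inf_{t\ne0}d(t)/d_2(t)$. For every $n$, $R_n^*(0)\le\inf_{t\neq0}\check D_t(\rho_1\|\sigma_1)/\check D_t(\rho_2\|\sigma_2)$.

(d) For commuting targets, $R_n^*(1-e^{-\omega(n)})\to\infty$.

*Proof.* Let $f_n(y)$ and $g_n(y)$ be $\frac1n\log\frac{1-\beta_y}{\beta_y}$ for the input and for $\lfloor Rn\rfloor$ target copies. Then (F1) is the feasibility condition of Lemma 9, and $g(\mu)=E_\mu[Rd_2]$ by (F2). For upper bounds we use the input itself, so $f(\mu)=E_\mu[d_1]$. For lower bounds we use $\lfloor n/k\rfloor$ pinched blocks, so $f(\mu)=E_\mu[d^{(k)}]$.

We need two observations. First, $E_\mu[d^{(k)}]$ increases to $E_\mu[d]$. On $[0,1)$ this is an exchange of two suprema. The other two extrema are of monotone sequences of continuous extended-real functions on the compact sets $[1,\infty]$ and $[-\infty,0]$, so they also commute with the limit. The infinite endpoints add nothing, because the divergences are monotone in $t$.

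Second, $E_\mu[Rd_2]$ is strictly increasing in $R>0$. For $\mu\le0$, the first supremum is non-zero exactly when $-\mu<RD(\sigma_2\|\rho_2)$, and the second exactly when $-\mu>RD(\sigma_2\|\rho_2)$. For any $\mu$, a non-zero extremum is approached away from $t=0$, where $|d_2|$ is bounded below. It therefore changes strictly with $R$.

(a) The upper bound is part 1 of Lemma 9. If $0<R<r_\lambda[d]$, the two observations show that the increasing open sets $\{\mu:E_\mu[Rd_2]<E_\mu[d^{(k)}]\}$ cover $[-\lambda,\lambda]$. By compactness one of them does, and Lemma 9 makes $R$ achievable.

(b) By (F3), $E_\lambda[\overleftarrow D]=E_\lambda[d_1]>0$. Part 2 of Lemma 9 therefore gives the same threshold in both directions, namely the $R$ at which
$$\sup_{0<t<1}\Big[Rd_2(t)-\frac{t\lambda}{1-t}\Big]=E_\lambda[d_1].$$
Solving for $R$ gives the formula.

(c) The upper bound is (F3). If $0<R<\inf d/d_2$, then $R<r_\lambda[d]$ for every $\lambda$. Choose $\lambda$ so that $\epsilon_n=e^{-\lambda n}$ is below every eigenvalue of $\rho_2^{\otimes\lfloor Rn\rfloor}$. As in (a), for some $k$ and all large $n$, the curve $\beta_y$ of the pinched input lies below that of the target on $[\epsilon_n,1-\epsilon_n]$. On the two remaining intervals the target curve is affine and the input curve is convex. The curves agree at $y=0$ and $y=1$, so the inequality holds on all of $[0,1]$. Now (F1) applies with $\epsilon=0$.

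(d) The rate in (b) is at least $\lambda/D_2$, and $\lambda$ is arbitrary. ∎

### 3. A lower bound that fails

Theorem 10 gives Theorems 5–8 of Ref. [1], with one exception. The lower bound in its Theorem 5 is stated as $r_\lambda[\check D]$, with $\check D$ evaluated on the input. This can exceed both lower bounds in (a). The proof there exchanges a minimum over $\mu$ with a maximum over the two pinchings, and the resulting claim is false.

To see this, take $\lambda=2$ and
$$\rho_2=\operatorname{diag}(\tfrac23,\tfrac13),\qquad\sigma_2=\operatorname{diag}(\tfrac13,\tfrac23),\qquad R=\frac3{2d_2(1/2)}.$$
Obtain $\rho_1,\sigma_1$ by applying the same weak depolarising noise to two pure states of squared overlap $e^{-1}$. As the noise vanishes, $D(\sigma_1\|\rho_1)\to\infty$, so the supremum over $t\le0$ in $E_\mu[\check D]$ is zero for $-2\le\mu\le0$. Also $\check D_t\to\max\{1,\frac t{1-t}\}$ for $0<t<1$.

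The function $(1-t)d_2(t)$ is concave and symmetric about $\frac12$. Hence $Rd_2(t)\le\frac{3/4}{1-t}$ on $[0,1)$. There are two ranges of $\mu$.

- For $-2\le\mu\le-\frac34$, we get $E_\mu[Rd_2]\le\frac34$, whereas $E_\mu[\check D]\ge\check D_{1/11}-\frac15\to\frac45$.
- For $-\frac34\le\mu\le2$, the quantity $E_\mu[Rd_2]$ is bounded. For any $t\in(\frac12,1)$ we have $E_\mu[\check D]\ge\check D_t-\frac{3t}{4(1-t)}\to\frac t{4(1-t)}$, which can be made as large as we wish.

So $r_2[\check D]\ge R$ for weak enough noise.

On the other hand, the root fidelity of the two $n$-copy inputs is at least $e^{-n/2}$, and it cannot decrease under a channel. Suppose a channel produces $m$ copies with error $e^{-2n}$. Dephase its output, obtaining distributions $\tilde p$ and $q'$. By Cauchy–Schwarz,
$$e^{-n/2}\le\sum_k\sqrt{\tilde p_kq'_k}\le e^{-md_2(1/2)/2}+\sqrt2\,e^{-n}.$$
Hence $\limsup_nR_n^*(e^{-2n})\le1/d_2(\tfrac12)=\frac23R<r_2[\check D]$.
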